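# The Optimal Ensemble Size for Exact Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how many draws from a product distribution are needed to sample exactly from a reweighted version of it, when the product distribution is only accessible through these draws. The result holds for every positive weight function on a product of $T$ general state spaces. It assumes no Markov property, graphical structure or mixing condition. The Cramér–Rao inequality gives a lower bound $L$, the largest ratio between the Fisher information in one draw from the target and in one proposal. We show that $O(L\log T)$ proposals always suffice, and that the logarithm cannot be removed for any $L\ge2$. The sampler is a version of Ensemble Rejection Sampling which usually reads only a small part of its ensemble. For state-space models with incremental weights bounded above and below, the number of proposals drops from order $T$ to the optimal order $\log T$. We also treat Ising models at every temperature and conditioned coins.

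**Keywords:** Bernoulli factory; Cramér–Rao inequality; Embedded hidden Markov models; Exact simulation; Hypercontractivity; Rejection sampling.

## 1 Introduction

Rejection sampling (RS) turns draws from a proposal $q$ into an exact draw from a target $\pi\propto wq$. When $q=q_1\otimes\cdots\otimes q_T$, the number of proposals it consumes is usually exponential in $T$. Deligiannidis, Doucet and Rubenthaler [8] showed that this can be avoided. Their Ensemble Rejection Sampling (ERS) recombines the coordinates of $N$ proposals into $N^T$ candidates. For state-space models whose incremental weights are bounded above and below, it needs only $N=O(T)$. Like RS, it evaluates $w$ and uses $q$ only through draws.

We ask which weight functions allow such a saving, and how large the saving can be. One obstruction is statistical: the output of a sampler cannot carry more information about $q$ than the proposals it has read. If one draw from $\pi$ is $L$ times as informative as one draw from $q$ about some real parameter, then $L$ proposals are needed. Our main result is that this is the only obstruction, up to a factor $\log T$. The worst-case cost of exact simulation is therefore determined, for every positive $w$, by variances of additive functionals.

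To our knowledge, no such characterization was available. Other exact samplers for state-space models use the structure of the model, through regeneration at cost $O(T^2)$ [14] or through log-concavity [5]. On finite spaces our problem is a Bernoulli factory problem. General constructions are known there [16, 20], but without matching bounds in the dimension, and polynomial bounds have been obtained for combinatorial polytopes [19]. Information lower bounds for factories are standard; see, e.g., [15]. Our contribution is the converse.

The proof has two parts. We first show that the embedded hidden Markov model (EHMM) chain of Neal [18], with ensembles of expected size $O(L)$, mixes in $O(\log T)$ steps. The closest results are those of Anari, Liu and Vuong [3], who analyze a chain of the same type for strongly Rayleigh distributions, and of Karjalainen et al. [13], who prove logarithmic mixing of the conditional backward sampling particle filter under strong mixing. Both concern approximate sampling. Our constant $L$ is a form of spectral independence [2] under all external fields. We borrow the passage from variance bounds to entropy bounds from [1, 7], the use of a localization process from [7], and the differentiation of a norm with a moving exponent from [12].

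We then use this chain to run ERS on a large ensemble, most of which is never generated. The remaining error of the chain is removed by a rarely used residual step, a device found for example in [11]. The ERS acceptance test is split into $T$ coins, nearly all of which can be flipped without reading the ensemble.

Cost means the number of proposals throughout. This is the usual measure for rejection samplers and Bernoulli factories, and the relevant one when each $q_t$ is a costly simulator or a source of data. We do not claim a polynomial running time for the exact sampler; see Section 3.4.3.

Section 2 states the main theorem and proves the lower bounds. Section 3 describes and analyzes the sampler. Section 4 evaluates the bounds in three examples.

## 2 Optimal Ensemble Size: Lower Bounds

### 2.1 Set-up and main result

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_T$ be a product of standard Borel spaces, each with at least two points, and write $[n]=\{1,\dots,n\}$. Let $w:\mathcal X\to(0,\infty)$ be a known measurable function. For a product probability measure $q=q_1\otimes\cdots\otimes q_T$ with $Z_q:=q(w)<\infty$, the target is
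$$\pi_q(\mathrm dx)=\frac{w(x)\,q(\mathrm dx)}{Z_q}.$$

An *exact sampler* for $w$ is a procedure which does not depend on $q$ and works as follows. It reads independent proposals $X^1,X^2,\ldots\sim q$ and may use auxiliary randomness. It stops after an almost surely finite number $\tau$ of proposals and returns $Y\sim\pi_q$. This must hold for every such $q$. The optimal cost is
$$C(w)=\inf_{\text{exact samplers}}\ \sup_q\ \mathbb E_q[\tau].$$

Let $L(w)\le\infty$ be the smallest constant $L$ such that
$$\operatorname{Var}_{\pi_q}\Big(\sum_{t=1}^T\varphi_t(X_t)\Big)\le L\sum_{t=1}^T\operatorname{Var}_{q_t}(\varphi_t)\tag{1}$$
for all finitely supported product measures $q$ and all real functions $\varphi_t$. Consider the family $q_t^u\propto e^{u\varphi_t}q_t$ at $u=0$. The left side of (1) is the Fisher information in one draw from the target, and the sum on the right is the information in one proposal.

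**Theorem 1.** *There is a universal constant $\kappa$ such that, for every $T\ge1$ and every $w$,*
$$L(w)\le C(w)\le\kappa\,L(w)\log(2T).$$
*Both bounds are sharp. For every $T\ge1$ and $L\ge2$, there are weights $w$ and $w'$ with $L(w)=L(w')=L$ such that $C(w)=L$ and $C(w')\ge\kappa^{-1}L\log(2T)$.*

### 2.2 Proof of the lower bounds

For $g:\mathcal X\to(0,\infty)$, let $R(g)$ be the supremum of $g(x')/g(x)$ over pairs $x,x'$ differing in at most one coordinate. Note that $\sup g\le R(g)^T\inf g$.

**Proposition 2.** *We have $1\le R(w)\le L(w)\le C(w)$.*

*Proof.* Let $x,x'$ differ only in coordinate $t$. Take $q_t=(1-u)\delta_{x_t}+u\delta_{x'_t}$, take $q_s=\delta_{x_s}$ for $s\ne t$, and let $\varphi_t$ be the indicator of $x_t'$. As $u\to0$, the ratio of the variances in (1) tends to $w(x')/w(x)$. Hence $R(w)\le L(w)$.

The last inequality is the sequential Cramér–Rao bound [21]. Let $q$ be finitely supported and consider an exact sampler with $\mathbb E_q[\tau]<\infty$. Wald's identity and the data processing inequality give
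$$\mathrm{KL}(\pi_q\|\pi_{q^u})\le\mathbb E_q[\tau]\,\mathrm{KL}(q\|q^u).$$
Dividing by $u^2/2$ and letting $u\to0$ gives (1) with constant $\mathbb E_q[\tau]$. ∎

**Example 3.** Let $w$ depend only on $x_1$, with $\sup w/\inf w=L$. Then $R(w)=L$, and RS uses at most $L$ proposals on average. Thus $L(w)=C(w)=L$. In particular RS is optimal when $T=1$, in agreement with the experiments reported in [8, Section 2].

The logarithm is needed already when the target factorizes.

**Proposition 4.** *Let $L\ge2$, $\mathcal X_t=\{0,1,2\}$ and $w(x)=\prod_tv(x_t)$, where $v=(1,L/2,L)$. Then $L(w)=L$ and $C(w)\ge\kappa^{-1}L\log(2T)$ for a universal constant $\kappa$.*

*Proof.* The target is a product, and its marginals have densities at most $L$ with respect to the $q_t$. Hence $L(w)\le L=R(w)$. By Proposition 2, it remains to treat $T$ larger than a universal constant.

Take $q_t=(1-1/L,\ (1-p_t)/L,\ p_t/L)$ with $p_t\in[0,1]$. Then $\pi_q(X_t=2)=\psi(p_t)$, where
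$$\psi(p)=2-\frac{2c}{c+p},\qquad c=3-\frac2L\in[2,3).$$
Put $J=\lfloor\log T/(4\log22)\rfloor$. Define two priors giving mass $2^{1-J}\binom Jj$ to $p=j/J$, one for even $j$ and the other for odd $j$. Their moments of order less than $J$ agree. Their means of $\psi$ differ by
$$2^{1-J}\,\frac{2c\,J!\,J^{-J}}{\prod_{j=0}^J(c+j/J)}\ge(8e)^{-J}\ge T^{-1/4}.$$
Draw $p_1,\dots,p_T$ independently from one of the two priors. The number of output coordinates equal to $2$ is then binomial. By Hoeffding's inequality, the total variation distance between the two output laws tends to $1$ as $T\to\infty$, uniformly in $L$.

Now consider the first $n=\lfloor e^{-26}LJ\rfloor$ proposals. The probability that some coordinate has at least $J$ non-zero entries is at most
$$T\binom nJL^{-J}\le Te^{-25J}\longrightarrow0.$$
Every other outcome has the same probability under both priors, since its likelihood is a product of polynomials in $p_t$ of degree less than $J$.

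If $\sup_q\mathbb E_q[\tau]\le(n+1)/2$, then $\mathbb P(\tau>n)\le1/2$, so the two output laws are within distance $1/2+o(1)$. This is a contradiction for large $T$. Hence $C(w)\ge(n+1)/2\ge e^{-26}LJ/2$. ∎

## 3 Optimal Ensemble Size: Upper Bound

In Sections 3.1–3.3, $L$ is a finite upper bound on $L(w)$. By Proposition 2, $R(w)\le L$, so $w$ is bounded above and away from zero.

### 3.1 Algorithm

An *ensemble* $\xi$ consists of $T$ columns, where column $t$ contains points $\xi_t^1,\dots,\xi_t^{n_t}\in\mathcal X_t$. For $i\in\prod_t[n_t]$, put $\xi^i=(\xi_1^{i_1},\dots,\xi_T^{i_T})$ and
$$F_v(\xi)=\sum_iv(\xi^i),\qquad F=F_w,\qquad\pi_\xi(g)=\frac{F_{wg}(\xi)}{F(\xi)}.$$
Thus $\pi_\xi$ is the target associated with $\widehat q_\xi$, the product of the empirical measures of the columns. We also write $\pi_\xi$ for the law on index vectors proportional to $w(\xi^i)$. The ensembles $x+\xi$ and $\xi-x$ are obtained by adding or removing one copy of $x_t$ in each column $t$.

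We need two subroutines. The first is the scheme of [8], with an explicit envelope.

> **Algorithm 1. Ensemble Rejection Sampling with parameter $m$**
>
> 1. Form an ensemble $\xi$ from $m+1$ proposals.
> 2. Sample $X\sim\pi_\xi$.
> 3. Output $X$ with probability $\alpha=F(\xi)\big/\{(1+L/m)^TF(\xi-X)\}$. Otherwise start again.

Let $\xi^{(t)}$ be $\xi-X$ with $X_1,\dots,X_t$ put back. Let $y^{t\leftarrow X}$ be $y$ with its coordinate $t$ replaced by $X_t$. Column $t$ of $\xi^{(t-1)}$ has $m$ points, so $F(\xi^{(t)})/F(\xi^{(t-1)})=1+\rho_t/m$, where
$$\rho_t=\int\frac{w(y^{t\leftarrow X})}{w(y)}\,\pi_{\xi^{(t-1)}}(\mathrm dy)\in(0,L].$$
Therefore
$$\alpha=\prod_{t=1}^T\frac{m+\rho_t}{m+L}\in[e^{-TL/m},1].\tag{2}$$

The second subroutine is the EHMM chain [18], with slightly randomized column sizes.

> **Algorithm 2. EHMM chain with $k$ steps**
>
> 1. Set $N=\lceil64L\rceil$ and sample $X\sim q$.
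> 2. Repeat $k$ times:
>    - (a) For $t\in[T]$, sample $G_t$ with $\mathbb P(G_t=j)=2^{-j-1}$, $j\ge0$.
>    - (b) Form an ensemble $\eta$ with $N+G_t$ new draws from $q_t$ in column $t$.
>    - (c) Replace $X$ by a sample from $\pi_{X+\eta}$.
> 3. Output $X$.

The main algorithm simulates Algorithm 1 with a large value of $m$, but generates an entry of $\xi$ only when that entry is read. A draw from $\widehat q_\xi$, or from $\widehat q_{\xi^{(t)}}$, reads one uniformly chosen entry in each column. It therefore costs at most one proposal from $q$, whose coordinates fill the chosen entries that are still empty.

> **Algorithm 3. Lazy Ensemble Rejection Sampling**
>
> Set $m=\lceil T^2L\rceil$, $\varepsilon=1/(2T^2)$, $\ell=\lceil\log_2(2T)\rceil$ and $k=1+11\ell$.
>
> 1. Let $\xi$ be a new ensemble with $m+1$ unread entries in each column.
> 2. Sample $X$ as follows.
>    - (a) With probability $1-\varepsilon$, run Algorithm 2 for $k$ steps with proposal $\widehat q_\xi$. Write $\nu_\xi$ for the law of its output given $\xi$.
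>    - (b) Otherwise, read all of $\xi$ and sample from $\{\pi_\xi-(1-\varepsilon)\nu_\xi\}/\varepsilon$.
> 3. Independently for each $t\in[T]$, perform the following test with probability $L/(m+L)$.
>    - (a) Sample $Y\sim\pi_{\xi^{(t-1)}}$ using Algorithm 1 with parameter $\lceil TL\rceil$ and proposal $\widehat q_{\xi^{(t-1)}}$.
>    - (b) Pass the test with probability $w(Y^{t\leftarrow X})/\{Lw(Y)\}$.
> 4. If no test has failed, output $X$. Otherwise start again.

To form $\xi^{(t-1)}$, we delete positions at which the coordinates of $X$ have already been read. The main point to be proved is that the measure in Step 2(b) is non-negative for every $\xi$.

### 3.2 Theoretical results

Fix a product measure $q$. Write $\pi=\pi_q$, and let $\|\cdot\|_p$ be the norm of $L^p(\pi)$. The kernel of Algorithm 2 is
$$Pg(x)=\mathbb E[\pi_{x+\eta}(g)].$$

We use the following identity from [18, 10]. Let $X\sim\pi$, and insert each $X_t$ at a uniform position $K_t$ among independent draws from $q_t$. Given the column sizes, the resulting pair $(K,\xi)$ has density proportional to $w(\xi^K)$ with respect to uniform indices and independent draws. Hence
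$$\text{the conditional law of $K$ given $\xi$ is }\pi_\xi.\tag{3}$$
In particular $\pi(fPg)=\mathbb E[\pi_\xi(f)\pi_\xi(g)]$ for $\xi=X+\eta$, so $P$ is reversible with respect to $\pi$.

We first show that $P$ smooths functions in each coordinate.

**Proposition 5.** *For every measurable $g>0$ with $R(g)<\infty$,*
$$R(Pg)\le\frac{65}{64}\Big(1+\frac{R(wg)}{64L}\Big)\le\max\{2,R(g)/2\}.$$

*Proof.* Fix $\eta$, a function $v>0$, and all coordinates of $x$ except $x_t$. We can write
$$F_v(x+\eta)=b(x_t)+\sum_jb(\eta_t^j),$$
where $b(y)\le R(v)b(y')$ for all $y,y'$. The sum has at least $N$ terms, so $b(x_t)$ is at most $R(v)/N$ times the sum. Hence $R(F_v(\cdot+\eta))\le1+R(v)/N$.

Apply this with $v=wg$ and $v=w$, take the quotient, and average over $\eta$. This gives the first inequality. The second follows from $R(wg)\le LR(g)$. ∎

The next result is the only place where the full strength of (1) is used.

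**Proposition 6.** *Let $\xi$ have column sizes $n_t$, and let $h>0$ satisfy $R(h)\le4$. Let $\nu$ be the law on index vectors proportional to $w(\xi^i)h(\xi^i)$. Put $a_{t,j}=\pi_\xi(i_t=j)$ and $b_{t,j}=\nu(i_t=j)$. Then $a_{t,j}\le L/n_t$ and*
$$V:=\sum_{t,j}n_t(b_{t,j}-a_{t,j})^2\le7L\,\mathrm{KL}(\nu\|\pi_\xi).$$

*Proof.* The bounds $R(w)\le L$ and $R(wh)\le4L$ give $a_{t,j}\le L/n_t$ and $b_{t,j}\le4L/n_t$. Define
$$\varphi_t(\xi_t^j)=\frac{n_t(b_{t,j}-a_{t,j})}{4L},\qquad\Phi(x)=\sum_t\varphi_t(x_t).$$
This is well defined, since equal entries of a column have equal values of $a$ and of $b$. We have $\varphi_t\le1$, $\sum_j\varphi_t(\xi_t^j)=0$ and $\nu(\Phi)-\pi_\xi(\Phi)=V/(4L)$.

Let $\Lambda(u)=\log\pi_\xi(e^{u\Phi})$ for $u\in[0,1]$. Then $\Lambda''(u)$ is the variance of $\Phi$ under the target whose proposal gives position $j$ of column $t$ a mass proportional to $e^{u\varphi_t(\xi_t^j)}$. By Jensen's inequality the normalizing sum is at least $n_t$, so this mass is at most $e/n_t$. Hence (1) gives
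$$\Lambda''(u)\le L\sum_{t,j}\frac e{n_t}\varphi_t(\xi_t^j)^2=\frac{eV}{16L}.$$
The variational formula for relative entropy now yields
$$\mathrm{KL}(\nu\|\pi_\xi)\ge\nu(\Phi)-\Lambda(1)\ge\frac V{4L}-\frac{eV}{32L}\ge\frac V{7L}.\qquad∎$$

We can now prove that $P$ is hypercontractive on the functions produced by Proposition 5, with constants independent of $T$ and of the state spaces.

**Proposition 7.** *If $g>0$ is measurable, $R(g)\le2$ and $1\le p\le2$, then*
$$\|Pg\|_p\le\|g\|_{(p+1)/2}.$$

*Proof.* We hide a sample from $\pi$ in a very large ensemble and gradually delete the other points.

*The deletion process.* Fix $M>N$. Let $X\sim\pi$ and construct $(K,\xi_0)$ as in (3), with $M$ points in each column. In continuous time, whenever column $t$ has $n>N$ points, delete each of its points other than the one in position $K_t$ at rate $n$. Let $\xi_s$ be the ensemble at time $s$.

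The column sizes are independent pure death chains with rates $n(n-1)$, stopped at $N$. They are independent of $(K,\xi_0)$. Given the sizes, $\xi_s$ consists of $X$ and independent draws from the $q_t$.

Observing the deletion of position $j$ in column $t$ multiplies the likelihood of $K$ by a constant times $\mathbf 1\{K_t\ne j\}$. So the law of $K$ given the history up to time $s$ is $\pi_{\xi_s}$. Given $\xi_0$, the process $(\xi_s)$ is therefore a finite Markov chain. In the notation of Proposition 6, it deletes $(t,j)$ at rate $n_t(1-a_{t,j})$ when $n_t>N$. Let $\mathcal A$ be its generator.

*A decreasing quantity.* Set
$$\sigma=\frac1{16L},\qquad r=r(s)=1+8L(p-1)(\sigma-s),\qquad\Psi_s(\xi)=\pi_\xi(g^r)^{p/r}.$$
On $[0,\sigma]$, the exponent $r$ decreases from $(p+1)/2$ to $1$. We apply Proposition 6 with $h=g^r$ and write $H=\mathrm{KL}(\nu\|\pi_\xi)$. Direct differentiation gives
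$$\partial_s\Psi_s=-8L(p-1)\frac p{r^2}\,H\,\Psi_s.\tag{4}$$

Put $\beta=p/r\in[1,2]$. Deleting $(t,j)$ multiplies $\Psi_s$ by $(1+z)^\beta$, where
$$z=\frac{a_{t,j}-b_{t,j}}{1-a_{t,j}}\ge-1.$$
By concavity, $(1+z)^{\beta-1}\le1+(\beta-1)z$, so $(1+z)^\beta\le1+\beta z+(\beta-1)z^2$. After multiplication by the rates, the linear terms sum to zero in each column. Since $a_{t,j}\le L/N\le1/8$, we obtain
$$\mathcal A\Psi_s\le(\beta-1)\Psi_s\sum_{t,j}\frac{n_t(a_{t,j}-b_{t,j})^2}{1-a_{t,j}}\le8L(\beta-1)\,H\,\Psi_s.\tag{5}$$

As $1\le r\le p$, we have $r(p-r)\le p(p-1)$, that is, $\beta-1\le(p-1)p/r^2$. Thus (4) and (5) give $(\partial_s+\mathcal A)\Psi_s\le0$, and
$$\mathbb E[\pi_{\xi_\sigma}(g)^p]\le\mathbb E\big[\pi_{\xi_0}(g^{r(0)})^{p/r(0)}\big].\tag{6}$$

*Comparison with $P$.* For $N\le n<M$, the time $S_n$ at which a column reaches size $n$ is a sum of independent exponential variables of rates $i(i-1)$, $n<i\le M$. Using $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$, we get
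$$\mathbb E\big[e^{n^2S_n/2}\big]\le\exp\Big(\sum_{i>n}\frac{n^2}{i(i-1)}\Big)=e^n.$$
Since $\sigma n\ge4$, it follows that
$$\mathbb P(n_t(\sigma)>n)\le e^{n-\sigma n^2/2}\le e^{-n}\le\mathbb P(N+1+G_t>n).$$

We can therefore add independent draws to $\xi_\sigma$ to obtain an ensemble $\xi'$ whose column sizes are independent copies of $N+1+G_t$. Ignore the order within columns. Then $(X,\xi')$ has the law of $(X,X+\eta)$, and $X$ and $\xi'$ are conditionally independent given $\xi_\sigma$. By (3),
$$\pi_{\xi'}(g)=\mathbb E[\pi_{\xi_\sigma}(g)\mid\xi'],\qquad Pg(X)=\mathbb E[\pi_{\xi'}(g)\mid X].$$
By Jensen's inequality, $\|Pg\|_p^p$ is at most the left side of (6).

Finally let $M\to\infty$. For bounded $v$, we have $M^{-T}F_v(\xi_0)\to q(v)$ in probability. Indeed, the terms involving $X$ contribute $O(T/M)$. The rest has variance $O(T/M)$, because terms sharing no entry are independent. By bounded convergence, the right side of (6) tends to $\|g\|_{(p+1)/2}^p$. ∎

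**Proposition 8.** *Let $\nu_k$ be the law of the output of Algorithm 2.*

*(i) For every $q$ and $k\ge1$, we have $\chi^2(\nu_k\|\pi)\le4^{T2^{1-k}}-1$.*

*(ii) Let $m,\varepsilon,k$ be as in Algorithm 3. If $q=\widehat q_\xi$ for an ensemble $\xi$ with $m+1$ points in each column, then $(1-\varepsilon)\nu_k\le\pi$.*

*Proof.* Let $h$ be a probability density with respect to $\pi$ such that $R(h)\le2$. Then $h\le2^T$, and $R(P^jh)\le2$ for all $j$ by Proposition 5. Applying Proposition 7 $j$ times gives
$$\|P^jh\|_2\le\|h\|_{1+2^{-j}}\le2^{T2^{-j}}.\tag{7}$$
By reversibility, $\nu_k$ has density $P^kf$, where $f=Z_q/w$. Since $R(wf)=1$, Proposition 5 gives $R(Pf)\le2$. Part (i) follows from (7) with $h=Pf$.

For (ii), fix $x$ in the support of $q$ and put $\theta=\varepsilon/(2T)=1/(4T^3)$. The measure $\mu=\bigotimes_t\{(1-\theta)\delta_{x_t}+\theta q_t\}$ has density
$$g(y)=\frac{Z_q}{w(y)}\prod_t\Big(\theta+(1-\theta)\frac{\mathbf 1\{y_t=x_t\}}{q_t(x_t)}\Big)$$
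with respect to $\pi$. As $q_t(x_t)\ge1/(m+1)$ and $m+1\le3T^2L$, we have $R(wg)\le12T^5L$.

The first inequality of Proposition 5 gives $R(Pg)\le12T^5\le2^{5\ell}$. The second then gives $R(P^{5\ell}g)\le2$. Recall that $k=1+11\ell$ and note that $2^{3\ell}\ge4T/\varepsilon$. Reversibility, the Cauchy–Schwarz inequality and (7) give
$$(1-\theta)^TP^kf(x)\le\pi(g\,P^kf)\le\|P^{3\ell}(P^{5\ell}g)\|_2\,\|P^{3\ell}(Pf)\|_2\le4^{\varepsilon/4}.$$
Both $(1-\theta)^{-T}$ and $4^{\varepsilon/4}$ are at most $(1-\varepsilon/2)^{-1}$. Hence $P^kf(x)\le(1-\varepsilon)^{-1}$. ∎

### 3.3 Proof of correctness

The following result completes the proof of Theorem 1.

**Proposition 9.** *For every product measure $q$, Algorithm 3 returns an exact sample from $\pi_q$. It uses at most $\kappa L\log(2T)$ proposals on average, for a universal constant $\kappa$.*

*Proof.* We begin with Algorithm 1, following [8]. Given $\xi$, the probability of selecting the index vector $i$ and accepting is
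$$\frac{w(\xi^i)}{(1+L/m)^T\,F(\xi-\xi^i)}.$$
For fixed $i$, the point $\xi^i$ has law $q$ and is independent of $\xi-\xi^i$. An accepted sample therefore has law $\pi_q$. By (2), the choice $m=\lceil TL\rceil$ uses at most $e(\lceil TL\rceil+1)\le9TL$ proposals on average.

Now consider one trial of Algorithm 3. Generating entries when they are first read is equivalent to generating all of $\xi$ in advance, so we may condition on $\xi$. By Proposition 8(ii), Step 2 is well defined, and it produces $X\sim\pi_\xi$. Given $(\xi,X)$, coordinate $t$ causes no failure in Step 3 with probability
$$\frac m{m+L}+\frac L{m+L}\cdot\frac{\rho_t}L=\frac{m+\rho_t}{m+L},$$
independently over $t$. By (2), the trial is accepted with probability $\alpha$. Algorithm 3 thus has the same output law as Algorithm 1, and $\alpha\ge e^{-1}$.

It remains to count the proposals in one trial.

- Step 2(a) needs at most $1+kN+\max_t\Gamma_t$ proposals, where $\Gamma_t$ is the sum of the $k$ geometric variables for column $t$. Since $\mathbb E[(3/2)^{\Gamma_t}]=2^k$, we have $\mathbb E[\max_t\Gamma_t]\le\log(T2^k)/\log(3/2)\le2k+3\log T$.
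- Step 2(b) contributes at most $\varepsilon(m+1)\le2L$ on average.
- Step 3 contributes at most $T\cdot(L/m)\cdot9TL\le9L$ on average.

The trials are independent and identically distributed. Wald's identity gives
$$\mathbb E_q[\tau]\le e\,\{1+k(N+2)+3\log T+11L\}\le\kappa L\log(2T).\qquad∎$$

### 3.4 Settings and Extensions

#### 3.4.1 Restricted proposals and hard constraints

For coins, the theorem has a local version in which $w$ may vanish. Let $\mathcal X=\{0,1\}^T$, and let $w\ge0$ be not identically zero. For an interval $I\subset(0,1)$, define $C_I(w)$ and $L_I(w)$ as before, allowing only $q_t=\mathrm{Ber}(p_t)$ with $p_t\in I$.

**Proposition 10.** *Let $I=[a,b]$ and $I'=[u,v]$, where $0<u<a<b<v<1$. There is a constant $\kappa'$, depending only on $I$ and $I'$, such that*
$$L_I(w)\le C_I(w)\le\kappa'\{1+L_{I'}(w)\}\log(2T).$$

*Proof.* The argument of Proposition 2 gives the lower bound at interior points of $I^T$, and it extends to the boundary by continuity.

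For the upper bound, let $r\in[0,1]^T$. Independently over $t$, let $B_t\sim\mathrm{Ber}(r_t)$, and let $X_t$ have law $\mathrm{Ber}(u)$ if $B_t=0$ and $\mathrm{Ber}(v)$ if $B_t=1$. Then $X_t\sim q_t=\mathrm{Ber}(p_t)$ with $p_t=u+(v-u)r_t\in I'$.

Reweight this joint law by $w(X)$. The marginal of $X$ becomes $\pi_q$. The marginal of $B$ becomes the target for the strictly positive weight $W(z)=\mathbb E[w(X)\mid B=z]$. The law of $X$ given $B$ does not depend on $r$, so it suffices to sample $B$.

The law of $B$ given $X$ is a product and is unchanged by the reweighting. Put $\bar\varphi_t(X_t)=\mathbb E[\varphi_t(B_t)\mid X_t]$. The reweighted variance of $\sum_t\varphi_t(B_t)$ is
$$\operatorname{Var}_{\pi_q}\Big(\sum_t\bar\varphi_t(X_t)\Big)+\sum_t\mathbb E_{\pi_q}\big[\operatorname{Var}(\varphi_t(B_t)\mid X_t)\big].$$
The first term is at most $L_{I'}(w)\sum_t\operatorname{Var}_{q_t}(\bar\varphi_t)$. In the second, each marginal of $\pi_q$ is at most $c\,q_t$, where $c=1/\min(u,1-v)$. The law of total variance gives $L(W)\le\max\{c,L_{I'}(w)\}$, so Theorem 1 applies to $W$.

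It remains to produce $r_t$-coins when $p_t\in I$. By [17, Theorem 1], for each $\delta>0$, a $2p$-coin can be simulated from a $p$-coin with exponential tails on the number of flips, uniformly over $p\le1/2-\delta$. By thinning and repeated doubling, the same holds for any fixed multiple of $p$ that stays bounded away from $1$. Apply this first to obtain $p_t/v$, and then to obtain
$$1-r_t=\frac v{v-u}\Big(1-\frac{p_t}v\Big).$$

Let $S_t(n)$ be the number of flips needed for $n$ such coins. There are $\lambda,A>0$, depending only on the intervals, such that $\mathbb E[e^{\lambda(S_t(1)-A)}]\le1$. The maximal inequality for supermartingales gives $\mathbb P(\sup_n\{S_t(n)-An\}>y)\le e^{-\lambda y}$. If the sampler for $W$ uses $\tau$ proposals, the expected total cost is therefore
$$\mathbb E\big[\max_tS_t(\tau)\big]\le A\,\mathbb E[\tau]+(1+\log T)/\lambda.\qquad∎$$

#### 3.4.2 Infinite information ratio

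When $L(w)=\infty$, no sampler has uniformly bounded cost, although individual proposals $q$ may still be easy. We show that ERS with the tightest envelope is within a polynomial of the best sampler at every $q$. This envelope is the universally measurable function $\overline F(\eta)=\sup_xF(x+\eta)$.

**Proposition 11.** *Let $w>0$ be arbitrary. Suppose that some exact sampler has $\mathbb E_q[\tau]\le n$ at a given $q$, where $n\ge1$ is an integer. Then Algorithm 1 with $m=512Tn^2$ and $\alpha=F(\xi)/\overline F(\xi-X)$ is exact, and its average acceptance probability at $q$ is at least $1/2$.*

*Proof.* Exactness follows as in Proposition 9. Let $Y$ be the output of the given sampler. Under a finitely supported proposal, $Y_t$ is one of the values read in coordinate $t$. This is because the same history has positive probability under a proposal supported on those values.

Put $s=8n$. Fix $x$ and an ensemble $\eta$ with $m$ points in each column, and let $\widehat{\mathbb P}$ refer to the proposal $\widehat q_\eta$. Each marginal of $\widehat q_{x+\eta}$ dominates $m/(m+1)$ times the corresponding marginal of $\widehat q_\eta$. Exactness at $\widehat q_{x+\eta}$ therefore gives
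$$\pi_{x+\eta}(y)\ge(1-sT/m)\,\widehat{\mathbb P}(\tau\le s,\ Y=y).$$
Let $c_t$ be the multiplicity of $x_t$ in column $t$ of $\eta$. Among the index vectors of $x+\eta$ with value $y$, the proportion using an added point is at most $\sum_t\mathbf 1\{y_t=x_t\}/(c_t+1)$. Also $\widehat{\mathbb P}(\tau\le s,\ Y_t=x_t)\le sc_t/m$. Summing over $y$ and taking the infimum over $x$, we obtain
$$F(\eta)/\overline F(\eta)\ge\widehat{\mathbb P}(\tau\le s)-2sT/m.$$

Now draw $\eta$ from $q$. Unless a position is chosen twice, $s$ draws from $\widehat q_\eta$ are independent draws from $q$. Hence $\mathbb E[\widehat{\mathbb P}(\tau\le s)]\ge7/8-Ts^2/(2m)$, and so $\mathbb E[F/\overline F]\ge3/4$. By the Cauchy–Schwarz inequality, the average acceptance probability is
$$(m+1)^TZ_q\,\mathbb E[1/\overline F]\ge\mathbb E[F]\,\mathbb E[1/\overline F]\ge\Big(\mathbb E\sqrt{F/\overline F}\Big)^2\ge\frac9{16}.\qquad∎$$

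#### 3.4.3 Running time

Apart from Step 2(b), Algorithm 3 only needs to evaluate $F$ and to sample from $\pi_\xi$ on explicit ensembles, as ERS does. Step 2(b) occurs with probability $1/(2T^2)$ in each trial, but we know no polynomial-time implementation of it for general $w$. Whether the optimal number of proposals can be attained in polynomial time, given these two operations, remains open. Algorithm 2 alone uses them $k$ times, and its error is bounded by Proposition 8(i).

## 4 Examples

### 4.1 State-space models

Let $w(x)=w_1(x_1)\prod_{t=2}^Tw_t(x_{t-1},x_t)$ with $\sup w_t\le\gamma\inf w_t$ for every $t$. This includes the setting of [8, Proposition 4] and the conditioned random walk considered there.

Under $\pi_q$, the coordinates form a Markov chain. Each of its transition kernels dominates $\gamma^{-1}$ times a fixed probability measure, and therefore contracts variances by the factor $\lambda^2=1-1/\gamma$. Functions of $X_s$ and $X_t$ thus have correlation at most $\lambda^{|t-s|}$. Moreover $R(w)\le\gamma^2$, so each marginal of $\pi_q$ is at most $\gamma^2q_t$. It follows that
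$$L(w)\le\frac{1+\lambda}{1-\lambda}\,\gamma^2\le4\gamma^3.$$

For fixed $\gamma\ge2$, an exact path therefore requires $O(\log T)$ draws from each $q_t$, against $O(T)$ in [8]. Proposition 4 shows that this order is optimal for the class. With forward filtering and backward sampling, Algorithm 2 also reaches $\chi^2$ error $\delta$ in $O(T\log(T/\delta))$ expected operations.

### 4.2 Ising models in an unknown field

Let $w(x)=\exp(\beta\sum_{s\sim t}x_sx_t)$ on $\{-1,1\}^T$, where $\beta\ge0$ and the graph has maximum degree $\Delta$. The proposals $q_t$ play the role of unknown external fields. Let $\chi$ be the largest eigenvalue of the zero-field correlation matrix $(\langle x_sx_t\rangle_0)_{s,t}$. We claim that
$$\chi\le L(w)\le e^{8\beta\Delta}\chi.$$

The lower bound follows by taking $q$ uniform. For the upper bound, we use that covariances in any external field lie in $[0,\langle x_sx_t\rangle_0]$, by the FKG inequality and the inequality of Ding, Song and Sun [9].

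Put $v_t=\operatorname{Var}_{q_t}(x_t)\le1$ and fix $s\ne t$. If $q_s$ and $q_t$ are made uniform, the $2\times2$ probability table of $(X_s,X_t)$ has entries at least $e^{-4\beta\Delta}/4$. The covariance is four times the determinant of this table. Restoring $q_s$ and $q_t$ multiplies the determinant by $v_sv_t/A^2$, where $A\ge e^{-4\beta\Delta}$ is the normalizing factor. Together with $\operatorname{Var}_{\pi_q}(X_t)\le e^{2\beta\Delta}v_t$, this gives, for all $s$ and $t$,
$$0\le\operatorname{Cov}_{\pi_q}(X_s,X_t)\le e^{8\beta\Delta}\sqrt{v_sv_t}\,\langle x_sx_t\rangle_0.$$
The claim follows.

At every fixed temperature and degree, the optimal number of proposals is thus the susceptibility $\chi$, up to a logarithmic factor. For a critical square box with $T$ sites, correlations are $O(|s-t|^{-1/4})$ and have this order in the bulk; see [6]. Hence $\chi\asymp T^{7/8}$ and $C(w)=T^{7/8+o(1)}$.

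### 4.3 Conditioned coins

Consider $T$ coins with unknown biases in a fixed compact interval $I\subset(0,1)$. We wish to sample their outcomes conditional on the heads forming a basis of a given matroid. Examples are conditioning on the number of heads, and conditioning a random subgraph to be a spanning tree. These events can have exponentially small probability.

The basis generating polynomial of a matroid is log-concave on the positive orthant [4]. After rescaling its variables by the odds $p_t/(1-p_t)$, the Hessian of its logarithm at $(1,\dots,1)$ is
$$\operatorname{Cov}_{\pi_q}(X)-\operatorname{diag}(\mathbb E_{\pi_q}X).$$
All eigenvalues of the covariance matrix are therefore at most $1$, and $L_{I'}(w)\le1/\min_{p\in I'}p(1-p)$. By Proposition 10, an exact sample is obtained from $O(\log T)$ flips of each coin on average, uniformly over all matroids.

## References

[1] N. Anari, V. Jain, F. Koehler, H.T. Pham and T.-D. Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105, 2021.

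[2] N. Anari, K. Liu and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

[3] N. Anari, Y.P. Liu and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. arXiv:2204.02570, 2022.

[4] N. Anari, S. Oveis Gharan and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*, 2018.

[5] J.C.C. Chan. Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619, 2026.

[6] D. Chelkak, C. Hongler and K. Izyurov. Conformal invariance of spin correlations in the planar Ising model. *Annals of Mathematics*, vol. 181, 2015.

[7] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[8] G. Deligiannidis, A. Doucet and S. Rubenthaler. Ensemble rejection sampling. arXiv:2001.09188, 2020.

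[9] J. Ding, J. Song and R. Sun. A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields*, vol. 186, 2023.

[10] A. Finke, A. Doucet and A.M. Johansen. On embedded hidden Markov models and particle Markov chain Monte Carlo methods. arXiv:1610.08962, 2016.

[11] A. Göbel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapid mixing. arXiv preprint, 2024.

[12] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, vol. 97, 1975.

[13] J. Karjalainen, A. Lee, S.S. Singh and M. Vihola. Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.

[14] A. Lee, A. Doucet and K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.

[15] L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, vol. 129, 2019.

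[16] G. Morina, K. Łatuszyński, P. Nayar and A. Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. arXiv:1912.09229, 2019.

[17] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *The Annals of Applied Probability*, vol. 15, 2005.

[18] R.M. Neal. Markov chain sampling for non-linear state space models using embedded hidden Markov models. arXiv:math/0305039, 2003.

[19] R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.

[20] R. Paes Leme and J. Schneider. Multiparameter Bernoulli factories. arXiv:2202.07216, 2022.

[21] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *The Annals of Mathematical Statistics*, vol. 18, 1947.
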